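# ASYMPTOTIC GROUND-STATE ENERGY OF THE SINE-COUPLED ISING BENCHMARK AT EVERY IRRATIONAL FREQUENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dense couplings $J_{jk}=\sin(jk+\mathrm{seed})$ need no storage and have been used to test Ising solvers on $10^7$ spins, with no known optimum for comparison. We determine the ground-state energy of $J_{jk}=\sin(2\pi\theta jk+\phi)$ to leading order as $n\to\infty$, for every irrational $\theta$ and every seed $\phi$.

The energy is asymptotically the value of a trace-norm maximization over the cut polytope. After division by $n^{3/2}$, it is asymptotic to a continuous function of the seed and of a planar lattice built from $(n,\theta)$. For each fixed $\varepsilon>0$ and all large $n$, a polynomial-size semidefinite program certifies it within a factor $1+\varepsilon$. For a uniformly random frequency, the energy density has a limit law with a tail of order $y^{-4}$. The results are asymptotic, and we obtain no rate of convergence.

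## 1 INTRODUCTION

A dense Ising instance with millions of spins cannot be stored, so its couplings must be generated by a rule. Anonymous (2026) evaluate their difference-of-convex solvers on $10^7$ spins with the rule $\sin(jk+\mathrm{seed})$. They note that the instance has no certified optimum or independent bound, so solvers can only be ranked against each other. We ask what the optimum is, whether it can be certified, and whether it behaves like that of a random spin glass.

We consider the family

$$\mathcal E(s)=-\tfrac12 s^\top Js,\qquad J_{jk}=\sin(2\pi\theta jk+\phi),\qquad s\in\{-1,1\}^n, \tag{1}$$

and write $\mathcal E^*=\min_s\mathcal E(s)$. The benchmark has $\theta=1/(2\pi)$. Deleting the diagonal shifts the energy by at most $n/2$, which is negligible here.

Earlier work concerns the resonant case $\theta=1/(2n+1)$, $\phi=0$, where $J$ is a multiple of an orthogonal matrix. Marinari et al. (1994) introduced this model and found its ground state when $n$ is odd and $2n+1$ is prime. Borsari et al. (1996) studied composite moduli. Parisi & Potters (1995) derived mean-field equations, and Dudeja et al. (2023) analyzed message passing on a randomly signed version. At a general frequency the matrix is not orthogonal, and there are no Gauss sums from which to build a good configuration.

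The closest technique is the construction of flat Littlewood polynomials in OpenAI (2026). To our knowledge, the auxiliary polynomial of Lemma B.1 is due to that work, as is the scheme of sampling it along quadratic phases, balancing the resulting frequency windows, and packing them by a hypergraph matching. Flatness controls the modulus of a Fourier transform. Here we must prescribe local sign patterns on both sides of the transform. The use of a lattice follows the theory of theta sums (Marklof, 1999). Our contributions are as follows.

1. **Ground-state energy.** For every irrational $\theta$ and every seed, we give an asymptotically exact variational formula for $\mathcal E^*$. To leading order, $\mathcal E^*/n^{3/2}$ depends on $(n,\theta)$ only through one planar lattice (Theorem 4.1).
2. **Certificates.** Adding constraints on a bounded number of spins at a time makes the standard semidefinite relaxation tight within $1+\varepsilon$ for large $n$. Such relaxations cannot improve on the spectral bound in the Sherrington–Kirkpatrick model (Ghosh et al., 2020).
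3. **No self-averaging.** The energy density has no limit when $\theta$ has unbounded partial quotients. For uniform $\theta$ it has a heavy-tailed limit law (Corollary 4.2).

## 2 CONTINUOUS RELAXATIONS

The proofs for this section are in Appendix A. We write $e(x)=e^{2\pi ix}$ and $\mathbb T=\mathbb R/\mathbb Z$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

Let $\mathcal C_L$ be the set of real matrices $C\succeq0$ in which every principal submatrix of order at most $L$ equals $\mathbb E\,ss^\top$ for some random sign vector $s$. Thus $\mathcal C_n$ is the cut polytope. Put $\Phi(C;A)=\|C^{1/2}AC^{1/2}\|_1$ and

$$Q(A)=\max_{x\in[-1,1]^n}x^\top Ax,\qquad S_L(A)=\max_{C\in\mathcal C_L}\operatorname{Tr}AC,\qquad R_L(A)=\max_{C\in\mathcal C_L}\Phi(C;A).$$

For fixed $L$, $S_L$ is a semidefinite program of size $n^{O(L)}$.

The functional $\Phi$ is familiar from Gaussian optimal transport (Olkin & Pukelsheim, 1982). It is increasing in $C$. Polar decomposition gives $\Phi(XX^*;A)=\|X^*AX\|_1$, and hence

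$$\Phi(C;A)=\max_{XX^*=YY^*=C}\operatorname{Re}\operatorname{Tr}Y^*AX, \tag{2}$$

$$|\Phi(XX^*;A)-\Phi(YY^*;A)|\le\|A\|\,\|X-Y\|_2\,(\|X\|_2+\|Y\|_2). \tag{3}$$

We also use $\|C^{1/2}-C'^{1/2}\|_2^2\le\|C-C'\|_1$ (Powers & Størmer, 1970). The off-diagonal part of a quadratic form is multilinear, so

$$Q(J)-2n\le-2\mathcal E^*\le S_L(J)\le R_L(J),\qquad Q(J)\le R_n(J)\le R_L(J). \tag{4}$$

Let $\mathcal X$ be the space of planar lattices of covolume one. Let $\ell(\Lambda)$ be the least sup-norm of a nonzero vector of $\Lambda$. For $n\ge2$, the *lattice* and the *effective size* of an instance are

$$\Lambda_{n,\theta}=\{(j/n,\ n(\theta j-l)):j,l\in\mathbb Z\},\qquad N(n,\theta)=n\,\ell(\Lambda_{n,\theta})=\min_{q\ge1,\ a\in\mathbb Z}\max\{q,\ n^2|\theta q-a|\}.$$

Dirichlet's theorem gives $N\le n$. For fixed irrational $\theta$, we have $N\to\infty$ as $n\to\infty$.

**Proposition 2.1.** *Let $q\ge1$ and $a$ be coprime, let $\theta=a/q+\mu/n^2$, and suppose $q\max(1,|\mu|)\le n$. For $V=Q$ or $V=R_L$ there is a number $v(q,a,\mu,\phi)$, independent of $n$, such that $V(J)=n^2v+O(n^{3/2})$. The implied constant is absolute.*

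**Proposition 2.2.** *If $N=N(n,\theta)$ exceeds an absolute constant, then $R_L(J)\asymp n^2/\sqrt N$ for all $L$, with absolute constants.*

## 3 THE LOCAL MODEL

A sequence of instances *converges to* $(\Lambda,\phi)$ if $n\to\infty$, the lattices tend to $\Lambda\in\mathcal X$, and the seeds tend to $\phi$. We fix such a sequence throughout this section.

### 3.1 NORMAL FORM

If $\theta=a/q+\mu/n^2$ and $a\bar a\equiv1\pmod q$, then $\Lambda_{n,\theta}$ has the basis

$$w_1=t^{-1}(1,\mu),\qquad w_2=\gamma w_1+(0,t),\qquad t=n/q,\quad\gamma=\bar a/q. \tag{5}$$

Every positively oriented basis whose first vector has positive first coordinate arises in this way. Fix a basis of $\Lambda$ of the form (5) with $0<t<1/2$. Nearby bases of the instance lattices provide $q,a,\bar a$ and parameters $(t_n,\mu_n,\gamma_n)\to(t,\mu,\gamma)$.

On $\ell^2(\mathbb Z_q)$, with $\omega=\pm1$, define

$$F_{jk}=q^{-1/2}e(ajk/q),\quad M\delta_j=e(j/q)\delta_j,\quad T\delta_j=\delta_{j+\bar a},\quad U_\omega\delta_j=\delta_{\omega j}.$$

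These satisfy

$$MT=e(\gamma_n)TM,\quad FT=MF,\quad FM=T^{-1}F,\quad F^2=U_{-1},\quad \bar F=U_{-1}F. \tag{6}$$

Conjugation by $U_{-1}$ inverts $M$ and $T$.

Extend $-ie^{i\phi}e(\mu xy/t^2)$ from $[0,1/2]^2$ to a smooth symmetric function on $\mathbb T^2$, using a fixed cutoff. Let $\kappa$ be a symmetric partial sum of its Fourier series. Set

$$J^0_{jk}=\operatorname{Re}\big[\kappa(j/q,k/q)F_{jk}\big],$$

and let $J^0_n$ be the corner indexed by $1,\dots,n$. Entrywise multiplication by a function of $(j/q,k/q)$ increases operator norms by at most the $\ell^1$ norm of its Fourier coefficients. So for any $\eta>0$ we can fix $\kappa$ such that, for large $n$,

$$\|q^{-1/2}J-J^0_n\|\le\eta. \tag{7}$$

For $g=(\alpha,\beta,\omega)\in\mathbb Z^2\times\{\pm1\}$, put $W_g=U_\omega T^\beta M^\alpha$. By (6), $J^0F^{-1}$ is a fixed finite linear combination of words in $M^{\pm1},T^{\pm1},U_{-1}$. Reordering these words gives

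$$J^0W_g=\sum_{g'}\mathcal J_{\gamma_n}(g',g)\,W_{g'}F. \tag{8}$$

The matrix $\mathcal J_\gamma$ has three properties:

- Its entries are continuous in $\gamma$.
- Its absolute row and column sums are at most $\sum|\hat\kappa|$.
- Its $(g',g)$ entry vanishes unless $(\alpha',\beta')$ is within a fixed distance of $(\beta,-\alpha)$.

We write $\mathcal J=\mathcal J_\gamma$ for the limit.

### 3.2 PATTERNS

Let $B=-B\subset\mathbb Z$ be finite and nonempty. A *pattern* is a measurable function $A:\mathbb T\times B\times\{\pm1\}\to[-1,1]$. We identify it with its vector of Fourier coefficients $A(g)$, where $\alpha$ is dual to the first variable. For trigonometric polynomials, $W[A]=\sum_gA(g)W_g$ satisfies

$$W[A]\delta_j=\sum_{\beta,\omega}A(j/q,\beta,\omega)\,\delta_{\omega(j+\beta\bar a)}. \tag{9}$$

A random pattern is *admissible* if it vanishes whenever $\omega(x+\beta\gamma)$ lies outside a fixed compact subset of $(0,t)\subset\mathbb T$. Let $d(B)$ be the supremum of the densities of periodic unions of disjoint translates of $B$ in $\mathbb Z$. Define

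$$\mathfrak m=\sup_{B,\ A\text{ admissible}}\frac{d(B)}{2|B|}\,\Phi(\mathbb E\,AA^*;\mathcal J).$$

This number depends only on $(t,\gamma,\kappa)$.

**Proposition 3.1.** $\displaystyle\lim_{L\to\infty}\limsup_n R_L(J^0_n)/q\le\mathfrak m$.

**Proposition 3.2.** $\displaystyle\liminf_n Q(J^0_n)/q\ge\mathfrak m$.

The first proof (Appendix C) samples a pattern from the local marginals of a relaxed solution. The second (Appendix D) is the main construction. The Fourier coefficients of a long list of independent patterns are nearly Gaussian. We build a spin configuration on which $F$ acts as a prescribed permutation of these coefficients, and choose the permutation to realize the optimal coupling in (2).

## 4 CONVERGENCE OF THE GROUND-STATE ENERGY

The two propositions close the gaps in (4) along convergent sequences. Proposition 2.1 handles lattices that leave every compact set. The proofs for this section are in Appendix E.

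**Theorem 4.1.** *There is a continuous function $\mathfrak e:\mathcal X\times(\mathbb R/2\pi\mathbb Z)\to(0,\infty)$, with $\mathfrak e(\Lambda,\phi)\asymp\ell(\Lambda)^{-1/2}$, that has the following property. For every $\varepsilon>0$ there are $L$ and $N_0$ such that, for every instance with $N(n,\theta)\ge N_0$, each of the three numbers*

$$-2\mathcal E^*,\qquad \max_{C\in\mathcal C_n}\|C^{1/2}JC^{1/2}\|_1,\qquad S_L(J)$$

*is within a factor $1\pm\varepsilon$ of $n^{3/2}\,\mathfrak e(\Lambda_{n,\theta},\phi)$. In particular, this holds for every irrational $\theta$, every seed, and all large $n$.*

No Diophantine assumption is made, so the theorem covers $\sin(jk+\mathrm{seed})$.

**Corollary 4.2.** *Fix $\phi$ and let $e_n=-2\mathcal E^*/n^{3/2}$.*

1. *For irrational $\theta$, we have $0<\liminf e_n<\infty$. Moreover, $\limsup e_n<\infty$ if and only if $\theta$ has bounded partial quotients.*
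2. *For $\theta$ uniform on $[0,1]$, $e_n$ converges in law to $\mathfrak e(\Lambda,\phi)$ with $\Lambda$ Haar distributed. The limit satisfies $\mathbb P(\mathfrak e>y)\asymp y^{-4}$ as $y\to\infty$.*

Taking $C=I$ gives the explicit bound $-2\mathcal E^*\ge(1-o(1))\|J\|_1$ as $N\to\infty$. In the resonant case $N\ge n/3$ and $\|J\|_1=n\|J\|$, so the formula reduces to the spectral bound.

## 5 CONCLUSION

At every irrational frequency, the leading-order optimum of the sine benchmark is governed by a planar lattice and can be certified to any fixed accuracy. The program $S_L$ gives a valid bound at every size, but our proof of its tightness provides no values for $L$ or $N_0$. We therefore do not give a numerical optimum at $n=10^7$. We also have no closed form for $\mathfrak e$ in general, and we do not determine how close first-order solvers come to it.

# APPENDIX

## A ELEMENTARY ESTIMATES

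### A.1 Proof of Proposition 2.1

If $\Pi$ is row-stochastic, then $V(\Pi^\top A\Pi)\le V(A)$. This is clear for $Q$. For $R_L$, we have $\Phi(C;\Pi^\top A\Pi)=\Phi(\Pi C\Pi^\top;A)$, and raising the diagonal of $\Pi C\Pi^\top$ to one gives a member of $\mathcal C_L$. To realize its marginal on $L$ rows, draw one index independently from each of these rows of $\Pi$ and sample the signs at those indices.

For a symmetric kernel $\mathcal K$ on a probability space, let $V(\mathcal K)$ be the supremum, over finite partitions, of $V$ applied to the matrix of cell integrals. This is $1$-Lipschitz in operator norm. By the preceding inequality, a step kernel attains the supremum on its own partition.

Put $N=q\max(1,|\mu|)$. On $\mathbb Z_q\times[0,1]$ with uniform probability, the kernel $e(ajk/q+\mu xy)$ has norm at most $N^{-1/2}$, by Plancherel. Let $\mathcal K$ be the imaginary part of $e^{i\phi}$ times this kernel, and set $v=V(\mathcal K)$.

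Assign each point $(r,x)$ to the index $j\le n$ with $j\equiv r\pmod q$ for which $\tilde x=j/n$ is nearest to $x$. Then $|\tilde x-x|\le q/n$. The cell of $j$ has measure $w_j/n$, where $1/2\le w_j\le2$ and $w_j=1$ for all but $2q$ indices. Let $\mathcal K_n$ be the step kernel with values $J_{jk}$.

Expand $e(\mu(\tilde x-x)\tilde y+\mu x(\tilde y-y))$ in its power series. Each term is a sum of products of one-variable functions, so

$$\|\mathcal K_n-\mathcal K\|\le(e^{4\pi N/n}-1)N^{-1/2}=O(n^{-1/2}).$$

The same expansion, which needs only $q\le n$ and $N\le2n$, gives

$$\|J\|\le\|(e(\theta jk))_{j,k\le n}\|=O(n/\sqrt N). \tag{10}$$

Finally, $n^2V(\mathcal K_n)=V(wJw)$ with $w=\operatorname{diag}(w_j)$. By (3), or directly for $Q$, this differs from $V(J)$ by $O(\|J\|\sqrt{nq})=O(n^{3/2})$. ∎

### A.2 Proof of Proposition 2.2

Take the coprime pair $(q,a)$ attaining $N$. The upper bound follows from $R_L\le n\|J\|$ and (10).

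Raise the diagonal of $J^2/n$ to one, and take the signs of a Gaussian vector with this covariance. By the arcsine inequality (Nesterov, 1998), their covariance $C\in\mathcal C_n$ satisfies $C\succeq\frac2{\pi n}J^2$. Therefore

$$R_L(J)\ge\frac2{\pi n}\operatorname{Tr}|J|^3\ge\frac2{\pi n}\frac{\|J\|_2^4}{\|J\|_1}.$$

Applying (10) at frequency $2\theta$ gives $\|J\|_2^2=n^2/2+O(n^2/\sqrt N)$.

To bound $\|J\|_1$, split the rows into at most $2N$ groups. Within a group, $j$ is constant modulo $q$ and $j/n$ varies by at most $1/\max(1,|\mu|)$. On a group of size $r$ containing $j_0$,

$$e(\theta jk)=e(\theta j_0k)\,e(\mu(j-j_0)k/n^2).$$

The power series bounds the trace norm of this block by $e^{2\pi}\sqrt{rn}$. Summing gives $\|J\|_1=O(n\sqrt N)$, and the lower bound follows. ∎

## B AUXILIARY CONSTRUCTIONS

Call a finite set of nonzero integer vectors *separated* if no two are parallel. A *box* is a closed axis-parallel rectangular box.

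**Lemma B.1.** *For every $\eta>0$ there is a function $p(y)=\sum_{m\in\pm S}c_me(m\cdot y)$ on some $\mathbb T^d$ such that $|p|\le1$ and $\sum c_m^2\ge1-\eta$. Here $c_m=c_{-m}$ is real and nonzero, and $S$ is a separated set of at least two primitive vectors.*

*Proof.* Let $p_0=0$ and $p_i=p_{i-1}+\frac12(1-p_{i-1}^2)\cos2\pi y_i$. Each $p_i$ is even and bounded by one. The last nonzero coordinate of each frequency is $\pm1$. Since $\int p_i^2=\int p_{i-1}^2+\frac18\int(1-p_{i-1}^2)^2$, we have $\int p_i^2\to1$. ∎

**Lemma B.2.** *Let $S\subset\mathbb Z^d$ be separated, $D=2|S|\ge4$, and $w_m>0$. There is a linear map $m\mapsto V_m$ into real diagonal $D\times D$ matrices with two equal diagonal halves such that $\det V_m=w_m$ for $m\in S$.*

*Proof.* For $u\in S$, choose $b_u$ orthogonal to $u$ and to no other member of $S$. Put $a_u(m)=m\cdot(b_u+x_uu)$. The map $x\mapsto(\prod_ua_u(m))_{m\in S}$ vanishes at $0$ and has an invertible diagonal derivative there. Its image thus contains a small positive multiple of $(\sqrt{w_m})$. List each $a_u(m)$ twice on the diagonal and rescale. ∎

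We use the following theorem (Kahn, 1996, Theorem 1.2). For every $r$ and $\eta>0$ there is $\zeta>0$ with this property. Suppose an $r$-uniform hypergraph has nonnegative edge weights of total $w$, with weight at most $1$ through each vertex and at most $\zeta$ through each pair. Then it has a matching of size at least $(1-\eta)w$.

**Lemma B.3 (Packing).** *Fix a finite $B=-B\subset\mathbb Z$, separated vectors $f_1,\dots,f_r\in\mathbb Z^s$, centered boxes $E_i\subset\mathbb R^D$, and $\eta>0$. There is $\rho$ with the following property. Let $\Omega=\mathbb R^D/\Gamma$ have volume one, let $\sigma\in\Omega$ have order greater than $\rho$ (possibly infinite), and let $\mathcal U\subset\Omega^s$ be open and of full measure. Then there is a compact $\mathcal U_0\subset\mathcal U$ such that, for all small $\delta$ and some finite $\mathcal T\subset\mathcal U_0$, the boxes*

$$\omega(f_i\cdot\tau+\beta\sigma+\delta E_i),\qquad \tau\in\mathcal T,\ i\le r,\ \beta\in B,\ \omega=\pm1,$$

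*are disjoint and have total volume at least $d(B)-\eta$.*

*Proof.* Let $\eta_1$ be small in terms of $\eta,r,D$. Choose $\mathcal U_0$ of measure at least $1-\eta_1$. Choose a periodic packing $B+\mathcal Z$ of density $d_0\ge d(B)-\eta_1$, and an integer $P\gg\operatorname{diam}B$.

The group generated by $y\mapsto y+\sigma$ and $y\mapsto-y$ acts freely almost everywhere. There is a set $Y$ whose images $\omega(Y+\beta\sigma)$, $0\le\beta<P$, are disjoint and cover measure more than $1-\eta_1$. For infinite order this is the Rokhlin lemma (Ornstein & Weiss, 1980), since these $2P$ maps tile the group. For finite order greater than $\rho\gg P$, use a fundamental domain. Passing to a compact subset and then to a small neighborhood, we may assume $Y$ is open.

*Random slots.* Fill all but $o(1)$ of $Y$, as $\delta\to0$, with disjoint cubes of side $K\delta$, where $K$ is a large constant. For each cube, choose independently:

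- a type $i$, with probability proportional to $|E_i|$;
- a uniformly shifted grid tiling by translates of $(1+\eta_1)\delta E_i$;
- a uniform sign $\omega$ and a uniform shift $\mathcal Z'$ of $\mathcal Z$.

The *slots* of type $i$ are the sets $\omega(O+z\sigma)$, where $O$ is an open tile inside the cube, $z\in\mathcal Z'$, and $z+B\subset[0,P)$. All sets $\pm(\text{slot}+\beta\sigma)$, $\beta\in B$, are disjoint.

The *core* of a slot is the concentric cube of volume $\nu=(b\delta)^D$. We fix $b$ so small that core${}+\delta E_i$ lies inside the slot. Let $Y_i$ be the union of the cores of type $i$. For every $y$,

$$\mathbb P(y\in Y_i)\le p_*:=\frac{d_0\,b^D}{2|B|(1+\eta_1)^D\sum_j|E_j|}.$$

For large $P$ and $K$, equality holds outside a set of measure $O(\eta_1)$. The event $y\in Y_i$ depends only on the cube under $y$ in the tower.

*A fractional matching.* Give each $r$-tuple of slots, one of each type, the weight

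$$\frac{\operatorname{meas}\{\tau\in\mathcal U_0:f_i\cdot\tau\text{ lies in the }i\text{th core for all }i\}}{\nu\,p_*^{r-1}}.$$

For uniform $\tau$, the points $f_i\cdot\tau$ are uniform and pairwise independent. Hence the weight through a pair of slots is $O(\nu)=o(1)$. These points also lie over distinct cubes, except for a set of $\tau$ of measure $o(1)$. So the expected total weight is at least $(1-O(r\eta_1))p_*/\nu$.

The weight through a slot of type $i$ is at most the average over its core of

$$h_i(y)=p_*^{1-r}\,\mathbb P_\tau(f_j\cdot\tau\in Y_j\text{ for all }j\ne i\mid f_i\cdot\tau=y).$$

Take conditionally independent $\tau,\tau'$ with $f_i\cdot\tau=f_i\cdot\tau'=y$. For $j,j'\neq i$, the points $f_j\cdot\tau$ and $f_{j'}\cdot\tau'$ are independent and uniform, so they share a cube with probability $o(1)$. Thus $\int\operatorname{Var}h_i=o(1)$. Similarly, $\int(\mathbb Eh_i-1)_+=o(1)$.

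It follows that the total excess of the vertex weights over one has expectation $o(1/\nu)$. Remove this excess and apply Kahn's theorem to a favorable outcome. We obtain $(1-O(r\eta_1))p_*/\nu$ disjoint edges of positive weight. Choose one witness $\tau$ for each. Every witness contributes volume $2|B|\delta^D\sum_i|E_i|$, which proves the claim. ∎

**Lemma B.4 (Flat spectrum).** *For every $\eta>0$ there are a finite $B=-B\subset\mathbb Z$ and a random function $\chi:\mathbb T\to[-1,1]$ such that*

$$d(B)\ge1-\eta,\qquad|B\triangle(B+1)|\le\eta|B|,\qquad\big\|\mathbb E\chi\chi^*-\Pi_B/|B|\big\|_1\le\eta.$$

*Here $\Pi_B$ is the projection onto the frequencies in $B$.*

*Proof.* Take $p$ from Lemma B.1, and $V$ from Lemma B.2 with $\det V_m=c_m^2$. Apply Lemma B.3 on $\mathbb R^D/\mathbb Z^D$, with the set $\{0\}$, the vectors $m\in S$, and the boxes $V_m[-\frac12,\frac12]^D$. Lift each $\tau$ to a linear map $\mathbb Z^d\to\mathbb R^D$. The lifted boxes form a symmetric set $B_0$, of volume nearly one, that injects into the torus.

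Let $y(m)=\tau(m)+\delta V_mx$, with $\tau\in\mathcal T$ and $x\in[-\frac12,\frac12]^D$ uniform. Then $\sum_mc_m^2\operatorname{Law}(y(m))$ is $\int p^2$ times the uniform law on $B_0$.

Define an integer linear map by $k(\mathbf e_i)=\lfloor H^2y(\mathbf e_i)\rfloor+x_i$, with independent uniform $x_i\in\{1,\dots,H\}^D$. Since $m$ is primitive, the law of $\sum_i m_ix_i$ is asymptotically invariant under bounded shifts as $H\to\infty$. So the law of $k(m)$ is close in total variation to that of $\lfloor H^2y(m)\rfloor+\sum_i m_ix_i$, and hence to that of $\lfloor H^2y(m)\rfloor$.

Therefore $\sum_mc_m^2\operatorname{Law}(k(m))$ is nearly uniform on $B_1=H^2B_0\cap\mathbb Z^D$. This set is nearly invariant under unit shifts. Its translates by $H^2\mathbb Z^D$ are disjoint and have density nearly one.

Let $\iota(x)=\sum_lK^{l-1}x_l$ with $K\gg\operatorname{diam}B_1$, and put $B=\iota(B_1)$. Since $\iota$ maps $\{0,\dots,K-1\}^D$ bijectively onto an interval, the first two assertions hold. Finally, with $y_0$ uniform on $\mathbb T^d$, set

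$$\chi(x)=\sum_mc_m\,e\big(m\cdot y_0+x\,\iota(k(m))\big).$$

Each value of $\chi$ is a value of $p$. Its covariance is diagonal in the Fourier basis, with diagonal $\sum_mc_m^2\operatorname{Law}(\iota(k(m)))$. ∎

For even $D$, let $[x,y]=\sum_{l\le D/2}x_ly_l-\sum_{l>D/2}x_ly_l$. The next lemma represents $F$ as a sampled Fourier transform on $\mathbb R^D$.

**Lemma B.5 (Embedding).** *For even $D\ge4$ and any $\rho$, there is $c>0$ with the following property. Let $q$ be large, $a$ coprime to $q$, and $\lambda=q^{1/D}$. There is a lattice $\Gamma\subset\mathbb R^D$ of covolume one, contained in $\Gamma^*=\{x:\lambda[x,\Gamma]\subset\mathbb Z\}$, and an isomorphism $j\mapsto x_j$ from $\mathbb Z_q$ to $\Gamma^*/\Gamma$, such that*

$$\lambda[x_j,x_k]\equiv ajk/q\pmod1.$$

*Moreover, nonzero vectors of $\Gamma$ have length at least $c$, and $\operatorname{dist}(\beta x_{\bar a},\Gamma)\ge c$ for $1\le\beta\le\rho$.*

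*Proof.* By Dirichlet's theorem on primes, there are a sign $\omega_0$ and a prime $p_0\equiv3\pmod4$ with $p_0\equiv\omega_0a\pmod q$. Choose a sign $\omega_1$ and an integer $w$ with $w^2\equiv-\omega_1q\pmod{p_0}$. With $P=\omega_0\omega_1p_0$, the integer matrix

$$\begin{pmatrix}P&w\\w&(\omega_1q+w^2)/P\end{pmatrix}$$

has determinant $\omega_1q$. The last diagonal entry of its inverse is $a/q$ modulo one.

Append diagonal entries $\pm1$ to reach signature $(D/2,D/2)$. The result is the Gram matrix, for $\lambda[\cdot,\cdot]$, of a lattice $\Gamma_0$ of covolume one. The second dual basis vector has self-pairing $a/q$ modulo one, so it generates $\Gamma_0^*/\Gamma_0$. This gives the isomorphism.

We now move $\Gamma_0$ by an isometry of $[\cdot,\cdot]$, using Kleinbock & Margulis (1998, Theorem 5.2) in the following form. For a polynomial map $h:\mathbb R^s\to\mathrm{SL}_k(\mathbb R)$ there is $c_0>0$, depending only on $s$, $k$ and $\deg h$, with this property. Let $\Delta$ be a unimodular lattice. If, on some ball, $\sup_u\operatorname{covol}(h(u)\Delta')\ge1$ for every nonzero subgroup $\Delta'\subset\Delta$, then some $h(u)\Delta$ has no nonzero vector shorter than $c_0$.

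Let $h$ be a product of unipotent one-parameter groups, with separate parameters, that generate $\mathrm{SO}(D/2,D/2)^\circ$. Let it act on $\mathbb R^D\oplus\mathbb R$, trivially on the last coordinate. Fix $0<b<1$ with $\rho b^D<c_0/2$. Let $\Delta$ be generated by $(b^{-1}\Gamma_0,0)$ and $(b^{-1}x_{\bar a},b^D)$.

The nonzero invariant subspaces are $\mathbb R^D$, the last axis, and the whole space. They meet $\Delta$ in covolumes $b^{-D}$, $qb^D$ and $1$, all at least one for large $q$. For a subgroup with any other span, the exterior product of a basis of $h(u)\Delta'$ is a nonconstant polynomial in $u$, so its covolume is unbounded. Only finitely many subgroups have covolume below one at $u=0$. The hypothesis therefore holds on a large ball. Take $\Gamma=h(u)\Gamma_0$ and $c=bc_0/2$. ∎

## C PROOF OF PROPOSITION 3.1

Implied constants here may depend on $\kappa$. Fix a large $L$, and partition $\mathbb T$ into intervals $I$ of length $L^{-3}$ with centers $x_I$. Take $B$ and $\chi$ from Lemma B.4, with $\eta$ sufficiently small in terms of $L$. Then let $n$ be large.

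Let $C\in\mathcal C_{2L}$ attain $R_{2L}(J^0_n)$, and extend it by zero to $\mathbb Z_q$. Put $r(h)=(1-|h|/L)_+$, and let $k_L(x)=\sum_hr(h)e(hx)$ be the Fejér kernel.

**Step 1: sampling a pattern.** Do the following independently for each $I$. Draw $j\in\mathbb Z_q$ with probability $k_L(j/q-x_I)/q$. Cut $\mathbb Z$ into blocks of $L$ consecutive integers, with a uniform offset. For each block independently, sample centered values in $\{0,\pm1\}$ at the sites $\omega(j+\beta\bar a)$, with $\beta$ in the block and with second moments $C$. There are at most $2L$ such sites, so this is possible.

For $x\in I$ and $\beta\in B$, let $A(x,\beta,\omega)$ be the sampled value times $\chi(x)$, where $\chi$ is independent of the samples. Then

$$\mathbb EAA^*=\sum_I\mathbf 1_I(\mathbb E\chi\chi^*)\mathbf 1_I\otimes G(x_I),$$

where

$$G(x)_{\beta\omega,\beta'\omega'}=\frac{r(\beta-\beta')}q\sum_jk_L(j/q-x)\,C_{\omega(j+\beta\bar a),\,\omega'(j+\beta'\bar a)}.$$

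Each $G(x)$ is a mixture of covariance matrices of trace at most $2|B|$. Since $k_L$ is $O(L^2)$-Lipschitz, we have $\|G(x)-G(x_I)\|_1=O(|B|/L)$ for $x\in I$.

**Step 2: its covariance.** Regard $G$ as a multiplication operator and put $\Sigma=\Pi_BG\Pi_B/|B|$. We claim that

$$\|\mathbb EAA^*-\Sigma\|_1=O(|B|/L). \tag{11}$$

Replacing $\mathbb E\chi\chi^*$ by $\Pi_B/|B|$ costs at most $2\eta|B|$. Next,

$$\|\mathbf 1_I\Pi_B\mathbf 1_I-\Pi_B\mathbf 1_I\Pi_B\|_1\le2|B|^{1/2}\,\|\mathbf 1_I\Pi_B-\Pi_B\mathbf 1_I\|_2.$$

The square of the last norm is $\sum_h|\hat{\mathbf 1}_I(h)|^2\,|B\triangle(B+h)|$, which is $o(|B|)$ as $\eta\to0$. Finally, $\|\Pi_BH\Pi_B\|_1\le|B|\int\|H(x)\|_1dx$ for any matrix function $H$. This lets us replace $G(x_I)$ by $G(x)$, and (11) follows.

The matrix $\Sigma$ is supported on $B^2\times\{\pm1\}$, where

$$\Sigma(g,g')=\frac{r(\alpha-\alpha')\,r(\beta-\beta')}{q|B|}\operatorname{Tr}(W_g^*CW_{g'}).$$

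**Step 3: its value.** By (2), choose $X,Y$ with $XX^*=YY^*=C$ and $\operatorname{Re}\operatorname{Tr}Y^*J^0X=R_{2L}(J_n^0)$. Let $b_{\alpha,\beta}\in\ell^2(\mathbb Z^2)$ be the normalized indicator of $(\alpha,\beta)+[0,L)^2$. Form matrices $\mathbf X,\mathbf Y$ whose rows, indexed by $g\in B^2\times\{\pm1\}$, are

$$\frac{W_g^*X\otimes b_{\alpha,\beta}}{\sqrt{q|B|}}\qquad\text{and}\qquad\frac{F^*W_g^*Y\otimes b_{-\beta,\alpha}}{\sqrt{q|B|}}.$$

Then $\mathbf X\mathbf X^*=\mathbf Y\mathbf Y^*=\Sigma$, and

$$\operatorname{Tr}\mathbf Y^*\mathcal J_{\gamma_n}\mathbf X=\frac1{q|B|}\sum_{g,g'}\mathcal J_{\gamma_n}(g',g)\operatorname{Tr}(Y^*W_{g'}FW_g^*X)\,\langle b_{-\beta',\alpha'},b_{\alpha,\beta}\rangle.$$

Each trace on the right has modulus at most $q$. On the support of $\mathcal J_{\gamma_n}$, the last factor is $1-O(1/L)$. For all but an $O(\eta)$ fraction of the $g$, every $g'$ occurring in (8) belongs to $B^2\times\{\pm1\}$. For these $g$, (8) shows that the sum over $g'$ is $\operatorname{Tr}Y^*J^0X+O(q/L)$. Since $B$ is fixed and $\gamma_n\to\gamma$,

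$$\frac{\Phi(\Sigma;\mathcal J)}{2|B|}\ge\frac{R_{2L}(J_n^0)}q-O(1/L)-o(1). \tag{12}$$

**Step 4: admissibility.** The sampled value vanishes unless $\omega(j/q+\beta\gamma_n)\in(0,t_n]$. Also, $j/q$ is within $L^{-1/2}$ of $x$ with probability $1-O(L^{-1/2})$. Set $A$ to zero unless $\omega(x+\beta\gamma)\in[L^{-1/2},t-L^{-1/2}]$. This gives an admissible pattern $A'$ with $\mathbb E\|A-A'\|^2=O(|B|L^{-1/2})$.

Combining this with (3), (11) and (12) gives $R_{2L}(J_n^0)/q\le\mathfrak m+O(L^{-1/4})+o(1)$. ∎

## D PROOF OF PROPOSITION 3.2

Fix $B$, an admissible $A$, and a small $\eta>0$. Multiply $A$ by an independent uniform sign, and replace it by a Fejér mean of high order. By (3), this changes $\Phi_0=\Phi(\mathbb EAA^*;\mathcal J)$ arbitrarily little.

Now $A$ takes values in a convex symmetric set $\mathcal A$ of real trigonometric polynomials of bounded degree. They are bounded by one everywhere. They are bounded by $\eta$ when $\omega(x+\beta\gamma)$ lies outside a fixed compact subset of $(0,t)$. We may assume $\Phi_0>\eta$.

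**Step 1: Gaussian coefficients.** We construct a separated set $S\subset\mathbb Z^d$, a permutation $m\mapsto m'$ of $S$, and a function

$$z(y)=\sum_{m\in S}\big(z_me(m\cdot y)+\overline{z_me(m\cdot y)}\big)\in\mathcal A,\qquad 2\operatorname{Re}\sum_{m\in S}\langle z_{m'},\mathcal Jz_m\rangle\ge\Phi_0-\eta. \tag{13}$$

Here the bar denotes pointwise conjugation of patterns.

Take independent copies $A_1,\dots,A_H$ of $A$. Form the step function on $\mathbb T$ equal to $A_i$ on the interval of length $1/H$ centered at $i/H$. Let $z_0$ be its Fejér mean of order $KH$. It takes values in $\mathcal A$, and its $h$th coefficient is $H^{-1/2}w(h/H)\zeta_h$, where

$$w(x)=\Big(1-\frac{|x|}K\Big)_+\frac{\sin\pi x}{\pi x},\qquad\zeta_h=H^{-1/2}\sum_iA_i\,e(-hi/H).$$

Let $Z$ be a circular complex Gaussian with covariance $\mathbb EAA^*$. If $H$ divides none of $2h$, $2\tilde h$, $h\pm\tilde h$, then $(\zeta_h,\zeta_{\tilde h})$ has the second moments of two independent copies of $Z$. The central limit theorem applies uniformly to such pairs, and fourth moments are bounded. Hence the empirical law of $(h/H,\zeta_h)$, $|h|\le KH$, converges in probability, in quadratic Wasserstein distance, to $\mathrm{Unif}[-K,K]\otimes\operatorname{Law}(Z)$.

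By (2), two copies $Z,Z'$ can be coupled so that $\operatorname{Re}\mathbb E\langle Z',\mathcal JZ\rangle=\Phi_0$. Couple the uniform variables identically. This coupling can be approximated by couplings of the empirical law with itself, and those are mixtures of permutations. For some outcome and some permutation $h\mapsto h'$, we therefore have

$$\operatorname{Re}\sum_h\langle\hat z_0(h'),\mathcal J\hat z_0(h)\rangle\ge\Phi_0\int w^2-o(1).$$

As $K\to\infty$, $\int w^2\to1$. Let $z$ be $z_0$ times the polynomial $p$ of Lemma B.1, in new variables. Its frequencies $(h,m)$ are primitive, and $(h,m)\mapsto(h',m)$ gives (13).

**Step 2: realizing the permutation.** Take $V$ from Lemma B.2 with $\det V_m=1$. Choose a new large integer $H$ and put $\mathcal N=\{0,\dots,H\}^S$. We attach a polynomial in $v=(v_1,\dots,v_d)$ and a diagonal matrix to each *row* $k\in\{-1,\dots,H\}^S$ and each *column* $k\in\{0,\dots,H+1\}^S$:

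$$\begin{aligned}\text{rows:}&\quad f_k=\prod_m(m'\cdot v)^{H-k_m},&P_k&=\prod_mV_{m'}^{H-k_m},\\ \text{columns:}&\quad \tilde f_k=\prod_m(m\cdot v)^{k_m},&\tilde P_k&=\prod_mV_m^{k_m}.\end{aligned}$$

Join row $k$ to column $k+\mathbf e_m$ whenever at least one of them lies in $\mathcal N$. The key identities are

$$\tilde f_{k+\mathbf e_m}=(m\cdot v)\tilde f_k,\quad\tilde P_{k+\mathbf e_m}=V_m\tilde P_k,\qquad f_{k-\mathbf e_m}=(m'\cdot v)f_k,\quad P_{k-\mathbf e_m}=V_{m'}P_k. \tag{14}$$

Thus the data of the neighbors of a row are linear in $m$, while those of the neighbors of a column are linear in $m'$.

Given additive maps $\tau,\xi$ from the integer polynomials of bounded degree to $\mathbb R^D$, define the row and column boxes

$$O_k=\tau(f_k)+\delta P_k[-\tfrac12,\tfrac12]^D,\qquad\tilde O_k=\xi(\tilde f_k)+\delta\tilde P_k[-\tfrac12,\tfrac12]^D.$$

All have volume $\delta^D$. By unique factorization, the coefficient vectors $(f_k,0)$ and $(0,\tilde f_k)$ form a separated set.

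**Step 3: placing the boxes.** Let $\rho_1$ bound all $|\alpha|,|\beta|$ in $B$ and in the supports of $z_m$ and $\mathcal J_{\gamma_n}z_m$. Take $\rho>2\rho_1$ large enough for Lemma B.3, applied to the rows and columns in $\mathcal N$. Apply Lemma B.5.

Start from any subsequence of instances. By Mahler's compactness criterion, along a further subsequence $\Gamma$ and $\sigma=x_{\bar a}$ converge. The limit of $\sigma$ has order greater than $\rho$.

Apply Lemma B.3 on the limit torus. Let $\mathcal U$ be the set of pairs $(\tau,\xi)$ for which the boxes

$$\omega(O_k+\beta\sigma),\quad\omega(\tilde O_k+\beta\sigma),\qquad|\beta|\le\rho_1, \tag{15}$$

over all rows and columns, have distinct centers. It is open and has full measure. For a small fixed $\delta$, we obtain finitely many pairs $(\tau,\xi)$, which we lift to $\mathbb R^D$, such that:

- **(a)** For each pair, the boxes (15) are disjoint.
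- **(b)** Over all pairs, the boxes with $k\in\mathcal N$ and $\beta\in B$ are disjoint and have total volume at least $d(B)-\eta$.

The boxes are closed and finite in number. So both properties hold on the actual tori for large $n$.

**Step 4: wave packets.** Fix a smooth function $0\le b\le1$ supported in $[-\frac12,\frac12]^D$, with $\int b^2\ge1-\eta$. Fix one pair $(\tau,\xi)$. For the edge from row $k$ to column $k+\mathbf e_m$, let $x_0,y_0$ be the centers of the two boxes and $P,\tilde P$ their matrices. Put $E=\tilde PP^{-1}$ and

$$\begin{aligned}\psi_{k,m}(x)&=b\big(P^{-1}(x-x_0)/\delta\big)\,e\big(-\lambda[y_0,x]-\tfrac\lambda2[E(x-x_0),x-x_0]\big),\\ \tilde\psi_{k,m}(y)&=b\big(\tilde P^{-1}(y-y_0)/\delta\big)\,e\big(\lambda[x_0,y-y_0]+\tfrac\lambda2[E^{-1}(y-y_0),y-y_0]\big).\end{aligned}$$

Periodize these over $\Gamma$ and sample them on $\Gamma^*/\Gamma\cong\mathbb Z_q$. By Poisson summation, $F$ corresponds to the integral transform $\psi\mapsto\lambda^{D/2}\int e(\lambda[x,y])\psi(x)\,dx$.

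Completing the square shows that the transform of $\psi_{k,m}$ is the phase of $\tilde\psi_{k,m}$ times an amplitude. This amplitude is the convolution of $b(P^{-1}\cdot/\delta)$ with $\lambda^{D/2}e(-\frac\lambda2[E\,\cdot,\cdot])$, evaluated at $E^{-1}(y-y_0)$.

The matrix $E$ has determinant one and equal diagonal halves, so the form $[E\,\cdot,\cdot]$ has signature zero. The convolution is therefore the Fourier multiplier $e([E^{-1}u,u]/2\lambda)$, with no constant factor. As $\lambda\to\infty$, it tends to the identity on Schwartz space. Consequently

$$\|F\psi_{k,m}-\tilde\psi_{k,m}\|=o(\sqrt q),\qquad\|\tilde\psi_{k,m}\|^2=q\delta^D\textstyle\int b^2+o(q). \tag{16}$$

The second statement is a Riemann sum over $\Gamma^*$.

**Step 5: the configuration.** Define the real vectors

$$u=2\operatorname{Re}\sum_{k\in\mathcal N}\sum_{m\in S}W[z_m]\,\psi_{k,m},\qquad \tilde u=2\operatorname{Re}\sum_{k\in\mathcal N}\sum_{m\in S}W[z_{m'}]\,\tilde\psi_{k-\mathbf e_m,m}.$$

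By (14), the packets of row $k$ share one amplitude and have phases of the form $e(m\cdot y_k(x))$. By (9) and (13), for $x_j\in O_k$ the entry of $u$ at $\omega(j+\beta\bar a)$ is that amplitude times

$$z(y_k(x_j))\,(j/q,\beta,\omega).$$

The same reasoning applies to $\tilde u$, with $m'$ in place of $m$. Since $z$ takes values in $\mathcal A$, the vector $u+\tilde u$ is bounded by one. For large $n$, it is bounded by $\eta$ outside $\{1,\dots,n\}$.

**Step 6: its energy.** The vector $W_g\tilde\psi_{k,m}$ is supported in $\omega(\tilde O_{k+\mathbf e_m}+\beta\sigma)$. By (6) and (16), its image under $F^{-1}$ is supported in $\omega(O_k+\alpha\sigma)$, up to an error $o(\sqrt q)$. Complex conjugation keeps the first box and negates the second.

The pair of boxes thus determines the edge, the index $g$, and whether the vector was conjugated. By (a), all these vectors and their conjugates, for $|\alpha|,|\beta|\le\rho_1$, are orthogonal up to $o(q)$.

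By (8) and (16),

$$J^0W[z_m]\psi_{k,m}=W[\mathcal Jz_m]\tilde\psi_{k,m}+o(\sqrt q).$$

The matrix $J^0$ is real. For each $m$, exactly $|\mathcal N|H/(H+1)$ edges have both ends in $\mathcal N$. Therefore

$$\tilde u^\top J^0u=q\delta^D\Big(\int b^2\Big)\frac{|\mathcal N|H}{H+1}\cdot2\operatorname{Re}\sum_m\langle z_{m'},\mathcal Jz_m\rangle+o(q).$$

Up to $o(\sqrt q)$, the vector $J^0u$ lives on the column boxes in (15), and $J^0\tilde u$ lives on the row boxes. Hence $u^\top J^0u$ and $\tilde u^\top J^0\tilde u$ are $o(q)$. Taking $H\ge1/\eta$, we get

$$(u+\tilde u)^\top J^0(u+\tilde u)\ge2|\mathcal N|\,q\delta^D(1-\eta)^2(\Phi_0-\eta)-o(q).$$

Each pair $(\tau,\xi)$ occupies volume $4|B||\mathcal N|\delta^D$ in (b). Add the vectors $u+\tilde u$ of all pairs, with independent uniform signs. Their supports are disjoint, and the cross terms in the quadratic form have mean zero. Some choice of signs therefore gives $x\in[-1,1]^q$ with

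$$\frac{x^\top J^0x}q\ge\frac{d(B)-\eta}{2|B|}(1-\eta)^2(\Phi_0-\eta)-o(1).$$

Deleting the entries outside $\{1,\dots,n\}$ changes the left side by $O(\eta)$. Let $\eta\to0$ and take the supremum over $B$ and $A$. ∎

## E PROOFS OF THE MAIN RESULTS

### E.1 Proof of Theorem 4.1

**Convergent sequences.** Every $(\Lambda,\phi)$ is a limit of instances. In (5), take primes $q\to\infty$, and choose $n$ and $\bar a\not\equiv0\pmod q$ with $n/q\to t$ and $\bar a/q\to\gamma$.

Along any sequence converging to $(\Lambda,\phi)$, equation (7) and Propositions 3.1 and 3.2 give

$$\mathfrak m-\eta\le\liminf\frac{Q(J)}{q^{3/2}}\le\lim_{L\to\infty}\limsup\frac{R_L(J)}{q^{3/2}}\le\mathfrak m+\eta.$$

Here $\mathfrak m$ depends on $\eta$ but not on the sequence. Let $\eta\to0$ and recall that $Q\le R_L$. Then $Q(J)/n^{3/2}$ has a limit that depends only on $(\Lambda,\phi)$, and we call it $\mathfrak e(\Lambda,\phi)$. Since $R_L$ decreases in $L$, the ratio $R_L(J)/n^{3/2}$ has the same limit whenever $L\to\infty$ along the sequence.

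A diagonal argument shows that $\mathfrak e$ is continuous. Passing to subsequences shows that both convergences, as $n,L\to\infty$, are uniform over seeds and over compact sets of lattices. Proposition 2.2 gives $\mathfrak e\asymp\ell^{-1/2}$.

**Lattices with a short vector.** Fix a large $K$. The set $\{\ell\ge1/(2K)\}$ is compact, so it remains to treat $n>KN$. Write $\theta=a/q+\mu/n^2$, with $(q,a)$ attaining $N$.

Let $J'$ be the instance of size $n'=\lceil KN\rceil$, with frequency $a/q+\mu/n'^2$ and the same seed. Its lattice $\Lambda'$ has a primitive vector of sup-norm $N/n'\le1/2$. In a lattice of covolume one, such a vector is shortest. Thus $\ell(\Lambda')=N/n'\ge1/(2K)$. For $V=Q$ and $V=R_L$, Proposition 2.1 gives

$$\frac{\sqrt N}{n^2}V(J)=\frac{\sqrt N}{n'^2}V(J')+O(K^{-1/2}). \tag{17}$$

Now hold this pair of instances fixed. Apply the same comparison to pairs with the same $\mu$ and with prime denominators tending to infinity, chosen so that the ratios $\bar a/q$, $n/q$ and $n'/q$ converge to their present values. By (5), their lattices converge to $\Lambda=\Lambda_{n,\theta}$ and $\Lambda'$. In the limit,

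$$\sqrt{\ell(\Lambda)}\,\mathfrak e(\Lambda,\phi)=\sqrt{\ell(\Lambda')}\,\mathfrak e(\Lambda',\phi)+O(K^{-1/2}). \tag{18}$$

The compact case applies to $J'$. Together with (17) and (18), it gives

$$\sqrt{\ell(\Lambda)}\,\Big|\frac{V(J)}{n^{3/2}}-\mathfrak e(\Lambda,\phi)\Big|=O(K^{-1/2})+o(1)\qquad(N,L\to\infty).$$

Since $\sqrt\ell\,\mathfrak e$ is bounded below, this is a bound on the relative error. Choose $K$ first, and then $L$ and $N_0$. The inequalities (4) complete the proof. ∎

### E.2 Proof of Corollary 4.2

For irrational $\theta$, Theorem 4.1 gives $e_n\asymp\sqrt{n/N}\ge1$ for large $n$. If $n$ is a convergent denominator, then $|\theta q-a|\ge1/(2n)$ for all $1\le q<n$, so $N\ge n/2$. This bounds the lower limit.

We always have $(N/n)^2\ge\inf_{q,a}q|\theta q-a|$, and the infimum is positive exactly when the partial quotients are bounded. Conversely, if $q|\theta q-a|=b^2$ is small, then $n=\lceil q/b\rceil$ has $N/n=O(b)$. This proves the first part.

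For uniform $\theta$, the lattice $\Lambda_{n,\theta}$ runs over a closed horocycle of length $n^2$. Such horocycles equidistribute in $\mathcal X$ (Sarnak, 1981). Theorem 4.1 and the continuity of $\mathfrak e$ give convergence in law. The Haar measure of $\{\ell<b\}$ is of order $b^2$ as $b\to0$. Since $\mathfrak e\asymp\ell^{-1/2}$, the tail is of order $y^{-4}$. ∎
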